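# Number fields of immobile constraints and optimality certificates in linear second-order cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constraint qualification-free optimality criteria of Kostyukova and Tchemisova for second-order cone programming use the directions of the immobile constraints and a finite family of multipliers. We determine which numbers these vectors require when the data are rational. Call a constraint curved if its cone has dimension at least three. If at most one curved constraint is immobile, the normalized directions are rational. If two are immobile, the directions generate $\mathbb Q$, a real quadratic field, or the field of a Salem number, and all these fields occur. Three curved constraints produce every real number field. The same trichotomy describes the fields needed for the multipliers at a rational optimal solution, when one counts the curved constraints that are at the vertex of their cone. We also characterize the numbers that arise when arbitrarily many curved immobile constraints can be detected at most two at a time.

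**Keywords:** second-order cone programming; immobile indices; optimality conditions; rational certificates; Salem numbers

**AMS Classification:** 90C25; 90C46; 11R06; 11E04

## 1. Introduction

Linear second-order cone programming (SOCP) is the optimization of a linear function under constraints that place affine images of the variables in Lorentz cones. It contains linear and convex quadratic programming and is contained in semidefinite programming [2]. Unlike in linear programming, the Karush-Kuhn-Tucker (KKT) conditions may fail at an optimal solution if no constraint qualification (CQ) holds.

Optimality can still be certified by facial reduction [3–5] or by an exact dual problem. For SOCP, an exact dual that uses only Lorentz cones was recently constructed by Hu [6]. Kostyukova and Tchemisova [1] gave two explicit CQ-free criteria. The first uses the directions of the *immobile* constraints, those active on the whole feasible set. The second uses a finite family of multipliers, which we call a *certificate*. In both worked examples of [1], the data, the directions and the certificates are rational, so optimality can be checked in rational arithmetic. This suggests a question: which numbers do the two criteria require for rational data in general?

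Some facts are known. By a theorem of Vavasis [7], a feasible rational system of linear inequalities and one quadratic inequality has a rational solution. Bienstock, Del Pia and Hildebrand [8] exhibit an SOCP problem with only irrational feasible solutions, and regard this phenomenon as probably folklore. In semidefinite programming, Scheiderer [9] showed that rational sum of squares certificates need not exist, and Naldi and Sinn [10] showed the same for infeasibility certificates. Nie and Ranestad [11] computed the algebraic degree of optimal solutions for generic data. To our knowledge, the fields forced by degenerate second-order cone constraints have not been classified.

In this paper, we classify them by the number of *curved* constraints involved, those whose cone has dimension at least three.

| Curved immobile constraints | Fields generated by the directions (rational data) |
|---|---|
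| at most one | $\mathbb Q$ |
| at most two | exactly $\mathbb Q$, the real quadratic fields, and the fields $\mathbb Q(\tau)$ with $\tau$ a Salem number |
| three or more | exactly the finite extensions of $\mathbb Q$ in $\mathbb R$ |

Any number of linear constraints and of non-immobile constraints may be present. The first row is essentially known [7], and the contribution lies in the other two. Thus two cones can force $\sqrt[4]2$ or any totally real number, but not $\sqrt[3]2$.

We use several established ideas. Pairs of quadratic forms are classically studied through their pencil [12]. The link between Salem numbers and forms of signature $(1,n)$, including the use of trace forms, is familiar from lattices and arithmetic hyperbolic groups [13, 14]. Choosing facial reduction directions in a relative interior is a standard way of keeping their number minimal [5].

Section 2 fixes the notation. Sections 3 and 4 treat two and three curved constraints, and section 5 transfers the results to certificates. Section 6 contains examples. Section 7 deals with many immobile constraints detected in pairs, and section 8 concludes.

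## 2. Problem statement and basic notions

We use the notation of [1] and consider

$$\textbf{SOCP}:\qquad \max\ b^\top x\quad\text{s.t.}\quad z(i,x):=A_ix+c(i)\in\mathcal{SOC}(i),\ i\in I,$$

where $x\in\mathbb R^n$, the set $I$ is finite, and

$$\mathcal{SOC}(i)=\{(z_0,z_*)\in\mathbb R\times\mathbb R^{m_i}:\ \|z_*\|\le z_0\}.$$

The feasible set $X$ is assumed nonempty. A constraint is *linear* if $m_i=1$ and *curved* if $m_i\ge2$. Every linear equation or inequality can be written as a constraint with $m_i=1$.

Let $\mathcal R_i=\operatorname{diag}(1,-1,\dots,-1)$, and let $\operatorname{bd}^+\mathcal{SOC}(i)$ be the boundary of the cone without the origin. For $g\in\operatorname{bd}^+\mathcal{SOC}(i)$, we will use three elementary facts.

- **(F1)** If $z\in\mathcal{SOC}(i)$, then $g^\top\mathcal R_iz\ge0$, with equality iff $z\in\mathbb R_+g$.
- **(F2)** If $g^\top\mathcal R_iu=0$, then $u^\top\mathcal R_iu\le0$, with equality iff $u\in\mathbb Rg$.
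- **(F3)** If $g^\top\mathcal R_iu>0$, then $g+\varepsilon u\in\operatorname{int}\mathcal{SOC}(i)$ for small $\varepsilon>0$.

For $x^0\in X$, let $I_a(x^0)=\{i:\|z_*(i,x^0)\|=z_0(i,x^0)\}$. A *certificate of length* $k_0\ge 0$ for $x^0$ is a family $\pi(k,i)\in\mathbb R^{m_i+1}$, $k=0,\dots,k_0$, $i\in I_a(x^0)$, such that

$$\sum_{i\in I_a(x^0)}A_i^\top\pi(k,i)=\beta_k,\qquad z(i,x^0)^\top\pi(k,i)=0, \tag{1}$$

where $\beta_k=\mathbf 0$ for $k<k_0$ and $\beta_{k_0}=-b$, and such that the following holds for each $i$.

**Condition (A).** If $\pi(q,i)$ is the first nonzero vector among $\pi(0,i),\dots,\pi(k_0,i)$, then $\pi(q,i)\in\mathcal{SOC}(i)$ and $\pi(k,i)^\top\mathcal R_i\pi(q,i)\ge0$ for all $k>q$.

Certificates of length zero are the KKT multipliers.

**Theorem 1.** *[1, Theorem 4] A vector $x^0\in X$ is optimal iff it has a certificate of some length $k_0\le|I_a(x^0)|$.*

Throughout, $\mathbb K$ is a subfield of $\mathbb R$ containing the data. An affine subspace is *defined over* $\mathbb K$ if it is given by linear equations with coefficients in $\mathbb K$. Its points with coordinates in $\mathbb K$ are then dense in it.

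The set of *immobile indices* is $I_0=\bigcap_{x\in X}I_a(x)$. Fix $\tilde x$ in the relative interior $\operatorname{ri}X$. If $z(i,\tilde x)$ lies in a face of $\mathcal{SOC}(i)$, then so does $z(i,x)$ for every $x\in X$. Hence $I_0=I_a(\tilde x)$. For $i\in I_0$, define the *direction*

$$\gamma(i)=z(i,\tilde x)/z_0(i,\tilde x)\ \text{ if } z(i,\tilde x)\ne\mathbf 0,\qquad \gamma(i)=\mathbf 0\ \text{ otherwise}.$$

Then $z(i,x)\in\mathbb R_+\gamma(i)$ on $X$, and $\gamma(i)$ does not depend on the choice of $\tilde x\in\operatorname{ri}X$. Up to scaling, these are the vectors in the first criterion of [1]. For a linear constraint, $\gamma(i)$ is $\mathbf 0$ or $(1,\pm1)$. Put

$$I_*=\{i\in I_0:\ m_i\ge2,\ \gamma(i)\ne\mathbf 0\},$$

and let $\mathbb K_X$ be the field generated over $\mathbb K$ by the entries of $\gamma(i)$, $i\in I_*$.

**Proposition 1.** *The points with coordinates in $\mathbb K_X$ are dense in $\operatorname{ri}X$. The coordinates of any point of $\operatorname{ri}X$ generate over $\mathbb K$ a field containing $\mathbb K_X$. The degree $[\mathbb K_X:\mathbb K]$ is finite.*

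**Proof.** The affine space $M=\{x: z(i,x)\in\mathbb R\gamma(i)\ \forall i\in I_0\}$ contains $X$, and all its points close to $\tilde x$ are feasible. So $M$ is the affine hull of $X$. It is defined over $\mathbb K_X$, which gives the first claim. The second follows from the definition of $\gamma(i)$. Finally, $\operatorname{ri}X$ is a nonempty semialgebraic set defined over $\mathbb K$. By the Tarski-Seidenberg principle [15], it contains a point whose coordinates are algebraic over $\mathbb K$. □

We call $\mathbb F\subset\mathbb R$ a *Salem extension* of $\mathbb K$ if $\mathbb F=\mathbb K(\sqrt\delta)$, where $\delta>0$ is algebraic over $\mathbb K$ and all its other conjugates over $\mathbb K$ are real and negative. Taking $\delta\in\mathbb K$ gives $\mathbb K$ and its real quadratic extensions. If $\mathbb F\ne\mathbb K$, then $[\mathbb F:\mathbb K]=2[\mathbb K(\delta):\mathbb K]$, because a number with a negative conjugate is not a square in $\mathbb K(\delta)$.

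**Remark 1.** *If $\beta$ is algebraic over $\mathbb K$ and all its conjugates are real, then $\beta$ lies in a Salem extension.* Indeed, choose rationals $r<\beta<r'$ such that $[r,r']$ contains no other conjugate, and put $\delta=(\beta-r)(r'-\beta)$. Every $\mathbb K$-embedding of $\mathbb K(\beta)$ other than the inclusion makes $\delta$ negative. Hence $\mathbb K(\beta)=\mathbb K(\delta)$.

A *Salem number* is a real algebraic integer $\tau>1$ of degree at least four, conjugate to $1/\tau$, whose remaining conjugates have modulus one. The next fact is classical in substance (see [16]) and explains our terminology.

**Proposition 2.** *The Salem extensions of $\mathbb Q$ of degree greater than two are exactly the fields $\mathbb Q(\tau)$ with $\tau$ a Salem number.*

**Proof.** Let $\mathbb F=\mathbb Q(\sqrt\delta)$, where $\mathbb E=\mathbb Q(\delta)$ has degree $e\ge2$. By Dirichlet's theorem, the unit groups of $\mathbb F$ and $\mathbb E$ have ranks $e$ and $e-1$. So $\mathbb F$ has a unit $\tau>1$ of norm one over $\mathbb E$. The second real embedding of $\mathbb F$ sends $\tau$ to $1/\tau$. A non-real embedding is real on $\mathbb E$ and makes $\sqrt\delta$ purely imaginary, so it sends $\tau$ to the unit circle. Thus $\tau$ generates $\mathbb F$ and is a Salem number.

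Conversely, let $\tau$ be a Salem number. The other embeddings of $\mathbb Q(\tau)$ send $\tau-1/\tau$ to its negative or to nonzero purely imaginary numbers. So this number generates $\mathbb Q(\tau)$, and we may take $\delta=(\tau-1/\tau)^2$. □

A quadratic form $q$ on $\mathbb R^D$ is *Lorentzian* if it has one positive and $D-1$ negative squares. The set $\{q\ge0\}$ is then the union of two opposite convex cones, its *nappes*.

**Lemma 1.** *Suppose that every positive element of $\mathbb K$ is a sum of squares in $\mathbb K$, as is true for $\mathbb Q$. Let $q$ be a Lorentzian form over $\mathbb K$. Then each nappe is given by one curved constraint $Zv\in\mathcal{SOC}$, where $Z$ is an injective matrix over $\mathbb K$ and $q(v)$ is a positive multiple of $(Zv)^\top\mathcal RZv$.*

**Proof.** Diagonalize $q=a(f_0^2-\sum_ja_jf_j^2)$ over $\mathbb K$, with $a,a_j>0$, and write $a_j=\sum_la_{jl}^2$. Take as rows of $Z$ the form $\pm f_0$ and the forms $a_{jl}f_j$, adding a zero row if necessary. □

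## 3. Problems with at most two curved immobile constraints

We begin with two auxiliary statements.

**Lemma 2.** *Let $U\subset\mathbb R^{m_i+1}$ be a subspace defined over $\mathbb K$ that misses $\operatorname{int}\mathcal{SOC}(i)$ and contains $g\in\operatorname{bd}^+\mathcal{SOC}(i)$. Then the line $\mathbb Rg$ is defined over $\mathbb K$.*

**Proof.** By (F3), $g^\top\mathcal R_iu=0$ for all $u\in U$. By (F2), the kernel of the bilinear form $u^\top\mathcal R_iu'$ on $U$ is then exactly $\mathbb Rg$. This kernel is given by linear equations over $\mathbb K$. □

**Proposition 3.** *Let $\mathbb K$ be as in Lemma 1. Let $\delta>0$ have degree $e$ over $\mathbb K$, with all other conjugates real and negative. Then there are injective matrices $Z_1,Z_2$ over $\mathbb K$ such that the curved constraints $Z_i\xi\in\mathcal{SOC}(i)$, $i=1,2$, are both immobile and define the ray spanned by*

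$$p=\big(1,\sqrt\delta,(\sqrt\delta)^2,\dots,(\sqrt\delta)^{2e-1}\big).$$

**Proof.** Let $\delta_1=\delta,\delta_2,\dots,\delta_e$ be the conjugates. For real polynomials $u,v$ of degree less than $e$, put $u_j=u(\delta_j)$, $v_j=v(\delta_j)$ and

$$q_1=\sum_{j=1}^e(\delta_ju_j^2-v_j^2),\qquad q_2=\sum_{j=1}^e(\delta_j^{-1}v_j^2-u_j^2).$$

As forms in the coefficients of $u$ and $v$, these are defined over $\mathbb K$, being symmetric in the $\delta_j$. The values $u_j,v_j$ are real coordinates, so both forms are Lorentzian. Consider the nappes $\{q_1\ge0,\ u_1\ge0\}$ and $\{q_2\ge0,\ v_1\ge0\}$. We have

$$q_1+\delta q_2=\sum_{j\ge2}\big[(\delta_j-\delta)u_j^2+(\delta/\delta_j-1)v_j^2\big],$$

and all coefficients on the right are negative. Hence on the intersection of the nappes $u_j=v_j=0$ for $j\ge2$, and $q_1=q_2=0$. The intersection is therefore the ray on which, in addition, $v_1=\sqrt\delta\,u_1\ge0$.

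The formulas $\xi_{2k}=\sum_j\delta_j^ku_j$ and $\xi_{2k+1}=\sum_j\delta_j^kv_j$, $0\le k<e$, define an invertible change of variables over $\mathbb K$. In these variables the ray is $\mathbb R_+p$. It remains to apply Lemma 1. □

**Theorem 2.** *[One and two cones]*

*(a) If $|I_*|\le1$, then $\mathbb K_X=\mathbb K$.*

*(b) If $I_*=\{1,2\}$, then $\mathbb K_X$ is a Salem extension of $\mathbb K$, and*
$$[\mathbb K_X:\mathbb K]\le1+\min\{n,m_1,m_2\}.$$

*(c) Every Salem extension of $\mathbb Q$ of degree $D\ge2$ equals $\mathbb Q_X$ for a rational problem with two constraints, $n=D-1$ variables, and a unique feasible solution.*

**Proof.** For (c), put $\xi=(1,x)$ in Proposition 3 and use Proposition 1.

For (a) and (b), assume $I_*\neq\emptyset$, since otherwise there is nothing to prove.

*Step 1. Removing the other constraints.* The affine space

$$W=\{x: z(i,x)\in\mathbb R\gamma(i)\ \forall i\in I_0\setminus I_*\}$$

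is defined over $\mathbb K$. Its points near $\tilde x$ satisfy all constraints outside $I_*$. Let $V$ be the image of $\operatorname{span}(W\times\{1\})$ under the map $(h,s)\mapsto(A_ih+sc(i))_{i\in I_*}$. This subspace is defined over $\mathbb K$ and contains $p=(p_i)_{i\in I_*}$, where $p_i=z(i,\tilde x)\in\operatorname{bd}^+\mathcal{SOC}(i)$. We claim that

$$v\in V,\ \ v_i\in\mathcal{SOC}(i)\ \forall i\in I_*\quad\Longrightarrow\quad v_i\notin\operatorname{int}\mathcal{SOC}(i)\ \forall i\in I_*. \tag{2}$$

Indeed, let $v$ be the image of $(h,s)$. For small $\varepsilon>0$, the point $x=(\tilde x+\varepsilon h)/(1+\varepsilon s)$ lies in $W$, and $z(i,x)=(p_i+\varepsilon v_i)/(1+\varepsilon s)$ for $i\in I_*$. So $x$ is feasible, and an interior $v_i$ would contradict $i\in I_0$.

If $|I_*|=1$, then (2) and Lemma 2 prove (a). From now on, $I_*=\{1,2\}$.

*Step 2. Degenerate cases.* Suppose that $\mathbb Rp_1$ is defined over $\mathbb K$. Then so is $U=\{v_2: v\in V,\ v_1\in\mathbb Rp_1\}$. Adding a large multiple of $p$ to $v$ and using (2), we see that $U$ misses $\operatorname{int}\mathcal{SOC}(2)$. By Lemma 2, $\mathbb Rp_2$ is defined over $\mathbb K$, so $\mathbb K_X=\mathbb K$ and (b) holds. By symmetry, we may assume that neither line is defined over $\mathbb K$.

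On $V$, put $\ell_i(v)=p_i^\top\mathcal R_iv_i$ and $q_i(v)=v_i^\top\mathcal R_iv_i$. If $\ell_i=0$, then by (F1) Lemma 2 applies to $\{v_i:v\in V\}$, contrary to our assumption. So both $\ell_i$ are nonzero. By (F3) and (2), they are never positive simultaneously. Hence

$$\ell_1+\lambda\ell_2=0\quad\text{for some }\lambda>0. \tag{3}$$

If $(p_1,\mathbf 0)\in V$, then by (3) and (F1) Lemma 2 applies to $\{v_1:(v_1,\mathbf 0)\in V\}$, again a contradiction. Therefore

$$V\cap(\mathbb Rp_1\times\mathbb Rp_2)=\mathbb Rp. \tag{4}$$

Let $H=\ker\ell_1=\ker\ell_2$. By (F2) and (4), both $q_i$ are nonpositive on $H$, and their common zeros in $H$ form the line $\mathbb Rp$.

*Step 3. The pencil $q_1+tq_2$.* The form $q_1+q_2$ is negative definite on a complement of $\mathbb Rp$ in $H$. Choose a basis $h_1,\dots,h_s$ of this complement that is orthogonal for both forms. Write $q_1(h_j)=-a_j$ and $q_2(h_j)=-b_j$, where $a_j,b_j\ge0$ and $a_j+b_j>0$. Choose $w\in V$ with $\ell_2(w)=1$.

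In the basis $p,h_1,\dots,h_s,w$, the Gram matrix of $q_1+tq_2$ has first row $(0,\dots,0,t-\lambda)$. Its determinant is therefore

$$\pm(t-\lambda)^2\prod_{j=1}^s(a_j+tb_j).$$

Let $Q_1,Q_2$ be the Gram matrices of $q_1,q_2$ in a basis of $V$ over $\mathbb K$. The polynomial $\det(Q_1+tQ_2)\in\mathbb K[t]$ is a nonzero constant multiple of the one displayed. Thus $\lambda$ is algebraic over $\mathbb K$, and its other conjugates, being nonzero, are real and negative.

Put $N(t)=\ker(Q_1+tQ_2)\subset V$, and let $\lambda'\ne\lambda$ be a conjugate of $\lambda$. The product of $p$ and $v$ with respect to $q_1+\lambda'q_2$ equals $(\lambda'-\lambda)\ell_2(v)$. Hence $N(\lambda')\subset H$ and $p\notin N(\lambda')$, so $q_1+q_2$ is negative definite on $N(\lambda')$. Since $q_1=|\lambda'|q_2$ there,

$$q_2\ \text{ is negative definite on } N(\lambda'). \tag{5}$$

*Step 4. Identifying the field.* By (3), $p\in N(\lambda)$. By the last sentence of Step 2, $N(\lambda)\cap H=\mathbb Rp$. So $N(\lambda)$ has dimension one or two. Choose a basis of it over $\mathbb E=\mathbb K(\lambda)$, and let $G$ be the Gram matrix of $q_2$ in this basis. A $\mathbb K$-embedding $\sigma$ of $\mathbb E$ maps this basis to a basis of $N(\sigma\lambda)$. By (5), $\sigma(G)$ is negative definite unless $\sigma$ is the inclusion.

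If $\dim N(\lambda)=1$, then $G=0$, so the inclusion is the only embedding. Then $\lambda\in\mathbb K$, and $\mathbb Rp=N(\lambda)$ is defined over $\mathbb K$, which was excluded.

Thus $N(\lambda)$ is a plane not contained in $H$. Since $q_2(p)=0$ and $\ell_2\ne0$ on this plane, we get $\delta:=-\det G>0$. Moreover, $\sigma(\delta)<0$ for all the other embeddings. It follows that $\mathbb E=\mathbb K(\delta)$ and that $\mathbb F=\mathbb K(\sqrt\delta)$ is a Salem extension.

The binary form $G$ has a nontrivial zero over a field containing $\mathbb E$ iff that field contains $\sqrt\delta$. In that case both of its null lines are defined over the field. Since $\mathbb Rp$ is a null line, $\mathbb K_X\subset\mathbb F$. Conversely, by (4) we can scale $p$ to have entries in $\mathbb K_X$. Then (3) gives $\lambda\in\mathbb K_X$, and the zero $p$ of $G$ gives $\sqrt\delta\in\mathbb K_X$. Hence $\mathbb K_X=\mathbb F$.

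*Step 5. The degree.* Let $e=[\mathbb E:\mathbb K]$. The $e$ planes $N(\sigma\lambda)$ belong to distinct values of $t$, so they are mutually orthogonal for both $q_1$ and $q_2$. Both forms are nondegenerate on each plane. Therefore, for $i=1,2$,

$$[\mathbb F:\mathbb K]\le2e\le\operatorname{rank}q_i\le\min\{m_i+1,\dim V\}\le 1+\min\{m_i,n\}.\qquad\square$$

By (b), the number of variables in (c) is the least possible for two cones.

## 4. Problems with three curved constraints

With a third cone, all restrictions on the field disappear.

**Theorem 3.** *[Three cones] Let $\mathbb F\subset\mathbb R$ be a number field of degree $D\ge2$, and let the entries of $p=(1,p_1,\dots,p_{D-1})$ form a basis of $\mathbb F$ over $\mathbb Q$. Then there are injective rational matrices $Z_1,Z_2,Z_3$ such that the curved constraints $Z_iv\in\mathcal{SOC}(i)$, $i=1,2,3$, are immobile and define the ray $\mathbb R_+p$.*

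*In particular, putting $v=(1,x)$ gives a rational problem with three constraints whose only feasible solution is $(p_1,\dots,p_{D-1})$, and $\mathbb Q_X=\mathbb F$.*

**Proof.** It suffices to find rational symmetric Lorentzian matrices $Q_1,Q_2,Q_3$ and a vector $\lambda\in\mathbb F^3$ with positive entries such that

$$p^\top Q_ip=0\quad(i=1,2,3),\qquad \sum_{i=1}^3\lambda_iQ_ip=\mathbf 0. \tag{6}$$

Indeed, apply Lemma 1 to the nappes containing $p$. If $v$ lies in all three, then $p^\top Q_iv\ge0$ by (F1). By (6), these numbers vanish, and (F1) gives $v\in\mathbb R_+p$.

*Step 1. A family of real matrices.* Let $\sigma,\rho$ range over the $D$ embeddings of $\mathbb F$ in $\mathbb C$, and let $\bar\sigma$ be the complex conjugate of $\sigma$. The vectors $\sigma(p)$ form a basis of $\mathbb C^D$. Take vectors $\Lambda_\sigma\in\mathbb C^3$ and numbers $\kappa_{\sigma\rho}\in\mathbb C$ with

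$$\Lambda_{\bar\sigma}=\overline{\Lambda_\sigma},\qquad\kappa_{\rho\sigma}=-\kappa_{\sigma\rho},\qquad\kappa_{\bar\sigma\bar\rho}=\overline{\kappa_{\sigma\rho}}.$$

Using the bilinear cross product, define matrices $Q_i$ by

$$\sigma(p)^\top Q_i\,\rho(p)=\kappa_{\sigma\rho}\,(\Lambda_\sigma\times\Lambda_\rho)_i.$$

The matrices $Q_i^\top$ and $\overline{Q_i}$ satisfy the same equations, so $Q_i$ is real and symmetric. Since $\Lambda_\sigma\times\Lambda_\sigma=\mathbf 0$ and $\Lambda_\sigma^\top(\Lambda_\sigma\times\Lambda_\rho)=0$, we obtain

$$\sigma(p)^\top Q_i\,\sigma(p)=0,\qquad\sum_{i=1}^3(\Lambda_\sigma)_i\,Q_i\,\sigma(p)=\mathbf 0\qquad\text{for all }\sigma. \tag{7}$$

*Step 2. Making the matrices Lorentzian.* Put $w=(1,1,1)$ and $a(t)=(1,t,-1-t)$. Then

$$a(s)\times a(t)=(t-s)w,\qquad g(t):=w\times a(t)=(-1-2t,\ 2+t,\ t-1).$$

Let $\sigma_0$ be the inclusion, and let $\sigma_1,\dots,\sigma_r$ be the other real embeddings. Let $\rho_1,\bar\rho_1,\dots,\rho_d,\bar\rho_d$ be the non-real ones. For $\varepsilon>0$, set

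$$\Lambda_{\sigma_0}=w,\qquad\Lambda_{\sigma_j}=a(j\varepsilon)\ \ (j\ge1),\qquad\Lambda_{\rho_k}=a(\sqrt{-1}),$$

$$\kappa_{\sigma_0\sigma_j}=1,\qquad\kappa_{\sigma_j\sigma_l}=\frac1{(l-j)\varepsilon}\ \ (j,l\ge1,\ j\ne l),\qquad\kappa_{\rho_k\bar\rho_k}=\frac1{2\sqrt{-1}}.$$

If $r=0$, then $d\ge1$, and we also set $\kappa_{\sigma_0\rho_1}=\kappa_{\sigma_0\bar\rho_1}=1$. All $\kappa_{\sigma\rho}$ not determined by these values and antisymmetry are zero.

Every $v\in\mathbb R^D$ has a unique representation

$$v=\sum_{j=0}^r\xi_j\sigma_j(p)+2\operatorname{Re}\sum_{k=1}^d\zeta_k\rho_k(p),\qquad \xi_j\in\mathbb R,\ \zeta_k\in\mathbb C.$$

If $r\ge1$, then

$$v^\top Q_iv=2\xi_0\sum_{j\ge1}g_i(j\varepsilon)\xi_j+\sum_{j,l\ge1,\ j\ne l}\xi_j\xi_l-2\sum_k|\zeta_k|^2.$$

Put $\varepsilon=0$ on the right and rescale $\xi_0$ by $g_i(0)\ne0$. The first two terms become $(\sum_{j\ge0}\xi_j)^2-\sum_{j\ge0}\xi_j^2$, a form with eigenvalues $r,-1,\dots,-1$. So all $Q_i$ are Lorentzian for a small $\varepsilon>0$, which we fix.

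If $r=0$, write $g_i=g_i(\sqrt{-1})\ne0$. Then

$$v^\top Q_iv=2|g_i|^2\xi_0^2-2|\zeta_1-\bar g_i\xi_0|^2-2\sum_{k\ge2}|\zeta_k|^2,$$

which is again Lorentzian.

*Step 3. Making the matrices rational.* The image of $\mathbb F$ under $(\sigma_0,\dots,\sigma_r,\rho_1,\dots,\rho_d)$ is dense in $\mathbb R^{r+1}\times\mathbb C^d$. So we can choose $\lambda\in\mathbb F^3$ with every $\sigma(\lambda)$ arbitrarily close to $\Lambda_\sigma$. Keep the numbers $\kappa_{\sigma\rho}$ and replace $\Lambda_\sigma$ by $\sigma(\lambda)$. For a close enough approximation, $\lambda$ has positive entries and the new $Q_i$ are still Lorentzian. They satisfy (7).

Each scalar equation in (6) is linear in $Q=(Q_1,Q_2,Q_3)$, with coefficients in $\mathbb F$. Write it as $\sum_{k=0}^{D-1}p_kf_k(Q)=0$, where $p_0=1$ and the $f_k$ are rational linear forms. The corresponding equations in (7) read $\sum_k\sigma(p_k)f_k(Q)=0$ for all $\sigma$. They imply $f_k(Q)=0$ for all $k$.

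Thus our triple lies in a rational subspace of symmetric triples on which (6) holds. Being Lorentzian is an open condition, so a nearby rational triple in this subspace has all the required properties. □

## 5. The field of an optimality certificate

For certificates, the relevant constraints are those at the vertex of their cone. Put

$$J(x^0)=\{i\in I:\ m_i\ge2,\ z(i,x^0)=\mathbf 0\}.$$

This set can be read from $x^0$ without any knowledge of $I_0$.

**Theorem 4.** *[Certificates] Let the data and $x^0\in X$ have entries in $\mathbb K$, and suppose that $x^0$ has a real certificate of length $k_0$.*

*(a) If $|J(x^0)|\le1$, then $x^0$ has a certificate of length $k_0$ with entries in $\mathbb K$.*

*(b) If $|J(x^0)|=2$, then $x^0$ has a certificate of length $k_0$ with entries in a Salem extension of $\mathbb K$.*

*For $\mathbb K=\mathbb Q$, these statements are sharp in the following sense.*

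*(c) For every real number field $\mathbb F\ne\mathbb Q$, there is a rational problem with three constraints such that $x^0=\mathbf 0$ is optimal and the entries of each of its certificates, of any length, generate $\mathbb F$. Two constraints suffice if $\mathbb F$ is a Salem extension of $\mathbb Q$.*

**Proof.** *Parts (a) and (b).* All indices $i$ range over $I_a(x^0)$. Let $\pi$ be the given certificate. We construct fields $\mathbb K_k$ and faces $F_k(i)$ of $\mathcal{SOC}(i)$, with linear spans defined over $\mathbb K_k$, such that

$$F_k(i)\perp\pi(l,i)\quad\text{for all } l<k. \tag{8}$$

Start with $\mathbb K_0=\mathbb K$ and $F_0(i)=\mathcal{SOC}(i)$.

*Iteration $k$, $0\le k\le k_0$.* Writing $F^*$ for the dual cone, consider

$$Y_k=\Big\{y:\ \sum_iA_i^\top y(i)=\beta_k,\quad z(i,x^0)^\top y(i)=0,\ \ y(i)\in F_k(i)^*\ \ \forall i\Big\}.$$

We claim that $\pi(k,\cdot)\in Y_k$. If $\pi(l,i)=\mathbf 0$ for all $l<k$, then $\pi(k,i)\in\mathcal{SOC}(i)\subset F_k(i)^*$. Otherwise, let $\pi(q,i)$ be the first nonzero vector. By (8) and (F1), $F_k(i)\subset\mathbb R_+\mathcal R_i\pi(q,i)$; the face is $\{\mathbf 0\}$ if $\pi(q,i)$ is an interior point. Condition (A) now gives $\pi(k,i)\in F_k(i)^*$, proving the claim.

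If $F_k(i)$ is a proper face, the condition $y(i)\in F_k(i)^*$ is linear. If $F_k(i)=\mathcal{SOC}(i)$ and $z(i,x^0)\ne\mathbf 0$, the two conditions on $y(i)$ say that $y(i)\in\mathbb R_+\mathcal R_iz(i,x^0)$, which is also linear. Thus $Y_k$ is the feasible set of a system over $\mathbb K_k$ whose curved constraints are indexed by

$$J_k=\{i\in J(x^0):F_k(i)=\mathcal{SOC}(i)\}.$$

Put $\mathbb K_{k+1}=(\mathbb K_k)_{Y_k}$. By Proposition 1, choose $y^k\in\operatorname{ri}Y_k$ with entries in $\mathbb K_{k+1}$, and set $F_{k+1}(i)=F_k(i)\cap y^k(i)^\perp$. This face is the whole cone, the origin, or a ray spanned by some $\mathcal R_iy^l(i)$ with $l\le k$.

For $u\in F_{k+1}(i)$, the function $y\mapsto u^\top y(i)$ is nonnegative on $Y_k$ and vanishes at a relative interior point. So it vanishes on all of $Y_k$, in particular at $\pi(k,\cdot)$. This proves (8) for $k+1$.

*Growth of the field.* By Theorem 2, $\mathbb K_{k+1}\ne\mathbb K_k$ is possible only if $|J_k|=2$ and $y^k(i)\ne\mathbf 0$ for both $i\in J_k$. The extension is then a Salem extension, and all later sets $J_l$ are empty. So the field never grows in case (a), and grows at most once in case (b).

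*Final step.* For a positive integer $\theta$, put

$$\hat\pi(k,i)=\sum_{l=0}^k\theta^{k-l}y^l(i).$$

These vectors satisfy (1). Fix $i$ with some $y^l(i)\neq\mathbf 0$, and let $y^q(i)$ be the first such vector. It lies in $\mathcal{SOC}(i)$ and is also the first nonzero $\hat\pi(k,i)$. Put $s_l=y^l(i)^\top\mathcal R_iy^q(i)$ for $l\ge q$.

If $y^q(i)$ is an interior point, then $s_q>0$. Otherwise $s_q=0$, and $F_l(i)=\mathbb R_+\mathcal R_iy^q(i)$ for $l>q$ as long as $s_q=\dots=s_{l-1}=0$. In both cases the first nonzero $s_l$, if there is one, is positive. Hence, for large $\theta$ and all $k>q$,

$$\hat\pi(k,i)^\top\mathcal R_i\hat\pi(q,i)=\sum_{l=q}^k\theta^{k-l}s_l\ge0.$$

So $\hat\pi$ is a certificate of length $k_0$ over $\mathbb K_{k_0+1}$.

*Part (c).* Take $p$ and the matrices $Z_i$ from Theorem 3, or from Proposition 3 in the Salem case. Stack the $Z_i$ into one matrix $Z$. Let $\mathcal C=\prod_i\mathcal{SOC}(i)$, and let $\mathbf e$ be the vector with block $(1,0,\dots,0)$ for each $i$. Let the columns of a rational matrix $B$ span $(\operatorname{range}Z)^\perp$. Consider

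$$\max\ \mu\quad\text{s.t.}\quad Bx-\mu\mathbf e\in\mathcal C. \tag{9}$$

By construction, $\{y\in\mathcal C:B^\top y=\mathbf 0\}=\mathbb R_+Zp$. The vector $y^*=Zp/(\mathbf e^\top Zp)$ is a KKT multiplier at $(x,\mu)=\mathbf 0$, so this point is optimal.

Let $\pi$ be any certificate. If $\pi(l,\cdot)=\mathbf 0$ for all $l<k$, then $\pi(k,\cdot)\in\mathcal C$ by Condition (A). For $k<k_0$, relation (1) gives $\mathbf e^\top\pi(k,\cdot)=0$, so $\pi(k,\cdot)=\mathbf 0$. By induction, only the last vector is nonzero, and (1) forces it to equal $y^*$. The entries of $y^*$ generate $\mathbb F$, because $Z$ has a rational left inverse and the first entry of $p$ is $1$. □

### 5.1. A short discussion

Parts (a) and (b) preserve the length, so they apply to shortest certificates, including KKT multipliers when these exist. If the data are rational but $x^0$ is not, one takes $\mathbb K=\mathbb Q(x^0)$.

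Problem (9) is strictly feasible. To obtain a problem without KKT multipliers, append Example 2 of [1] in separate variables. The set $J(x^0)$ does not change, and every certificate restricts to one for (9). Its entries therefore still generate a field containing $\mathbb F$.

The results also cover Farkas certificates of infeasibility, that is, vectors $y(i)\in\mathcal{SOC}(i)$ with $\sum_iA_i^\top y(i)=\mathbf 0$ and $\sum_ic(i)^\top y(i)=-1$. Suppose that a rational system has one. By Proposition 1 and Theorem 2, it has a rational one if at most one constraint is curved, and one over a Salem extension of $\mathbb Q$ if two are curved. On the other hand, $y^*$ is the only Farkas certificate of the system $Bx-\mathbf e\in\mathcal C$. Thus the irrationality found in [10] for semidefinite systems occurs with two second-order cones, and three cones can force any prescribed real number field.

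## 6. Examples

**Example 1.** Consider the two constraints

$$\|(x_1,x_1,x_3,x_2-1)\|\le x_2+1,\qquad\|(x_1,x_2,x_3,1,1)\|\le x_1+x_3.$$

They say that $2x_1^2+x_3^2\le4x_2$, $\ x_2^2+2\le2x_1x_3$ and $x_1+x_3\ge0$. Adding the first inequality to $\sqrt2$ times the second gives

$$(\sqrt2x_1-x_3)^2+\sqrt2\,(x_2-\sqrt2)^2\le0.$$

So both constraints are immobile, and $X=\{(2^{1/4},2^{1/2},2^{3/4})\}$. The field $\mathbb Q_X=\mathbb Q(2^{1/4})$ has degree $4=n+1$, attaining the bound of Theorem 2. It is generated by the Salem number $(2^{1/4}+1)/(2^{1/4}-1)$, a root of $t^4-12t^3+6t^2-12t+1$.

**Example 2.** Let

$$f_1=x_1^2-x_2,\qquad f_2=x_2^2-2x_1,\qquad f_3=(x_1-x_2)^2-2x_1-x_2+4.$$

Each inequality $f_i\le0$ is a rational constraint with $m_i=2$, since $u^2\le v$ is equivalent to $\|(2u,v-1)\|\le v+1$. Put $\alpha=\sqrt[3]2$, $h_1=x_1-\alpha$ and $h_2=x_2-\alpha^2$. Then

$$\Big(\alpha^2-\frac\alpha2\Big)f_1+\Big(1-\frac\alpha2\Big)f_2+\frac\alpha2f_3=\alpha^2h_1^2-\alpha h_1h_2+h_2^2.$$

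The weights on the left are positive, and the right side is positive definite in $h$. All three $f_i$ vanish at $h=\mathbf 0$. Hence $X=\{(\sqrt[3]2,\sqrt[3]4)\}$. The same point is isolated in [8] by a cubic inequality on a box. By Theorem 2, no rational problem with at most two curved immobile constraints has $\mathbb Q_X=\mathbb Q(\sqrt[3]2)$, because this field has odd degree.

**Example 3.** Consider

$$\max\ -x_1-x_2-2x_3\quad\text{s.t.}\quad\|(x_1,x_2)\|\le x_4+x_5,\quad\|(x_4,x_5)\|\le x_3.$$

At $x^0=\mathbf 0$, the KKT equations give $y(1)=(s,1,1)$ and $y(2)=(2,-s,-s)$. The cone conditions force $s=\sqrt2$. Thus $x^0$ is optimal, $|J(x^0)|=2$, and the unique KKT multiplier is irrational.

## 7. Problems whose immobile indices are detected in pairs

The proof of Theorem 1 in [1] finds $I_0$ in successive groups $\Delta I_1,\Delta I_2,\dots$. We now show that the sizes of these groups restrict the field, however large $I_0$ is.

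Say that a system has *breadth at most* $w$ if its curved immobile indices can be partitioned into groups $\Delta_1,\dots,\Delta_s$ of size at most $w$ with the following property. Each $i\in\Delta_k$ is already immobile in the subsystem formed by the linear constraints and the constraints in $\Delta_1\cup\dots\cup\Delta_k$. Denote the feasible set of this subsystem by $X_k$.

The multipliers that detect $\Delta I_k$ in [1] vanish outside $\Delta I_1\cup\dots\cup\Delta I_k$. So the breadth is at most $w$ whenever each $\Delta I_k$ contains at most $w$ curved indices.

Let $\mathbb H$ be the smallest subfield of $\mathbb R$ with the following property: if a nonzero polynomial over $\mathbb H$ has only real roots, then these roots lie in $\mathbb H$.

**Theorem 5.** *[Breadth one and two] For a rational problem of breadth at most one, $\mathbb Q_X=\mathbb Q$. A real number belongs to $\mathbb Q_X$ for some rational problem of breadth at most two iff it belongs to $\mathbb H$.*

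**Proof.** *Necessity.* Let $\mathbb K=\mathbb Q$ for breadth at most one, and $\mathbb K=\mathbb H$ for breadth at most two. The field $\mathbb H$ has no proper Salem extension: its defining property gives first $\delta\in\mathbb H$ and then $\sqrt\delta\in\mathbb H$.

We show by induction on $k$ that for each $i\in\Delta_k$, the direction $g(i)$ of the constraint on $X_k$ has entries in $\mathbb K$. In the description of $X_k$, each constraint from an earlier group can be replaced by $z(i,x)\in\mathbb R_+g(i)$, which is linear over $\mathbb K$. Only the curved constraints in $\Delta_k$ remain, and Theorem 2 gives the claim.

Since $X\subset X_k$ for all $k$, we have $\gamma(i)=g(i)$ for $i\in I_*$. Thus $\mathbb Q_X\subset\mathbb K$.

*Sufficiency.* Consider the rational homogeneous systems of breadth at most two in which all curved constraints are immobile. Call a set *representable* if it is a rational linear image of the feasible set of such a system. Adding constraints preserves immobility, and lists of groups can be concatenated. Hence representable sets are closed under Cartesian products, intersections with rational subspaces, and rational linear maps. It follows that

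$$\Omega=\{\theta\in\mathbb R:\ \text{the line }\{(t,\theta t):t\in\mathbb R\}\text{ is representable}\}$$

contains $\mathbb Q$ and is closed under sums, products and inverses. So $\Omega$ is a field. It has the following property.

(P) *If two homogeneous curved constraints over $\Omega$ are both immobile and define a ray $S=\mathbb R_+(1,\theta,\dots)$, then $\theta\in\Omega$.*

To prove (P), replace each product $\omega x_j$ of a coefficient and a variable by a new variable. Tie this variable to $x_j$ by a separate copy of a system representing the line of $\omega$. List the groups of all these copies first and the two given constraints last. This shows that $S$ is representable. Then so is $S-S$, which projects onto the line of $\theta$.

For $a\in\Omega$ with $a>0$, the constraints

$$\|(2x,(a-1)t)\|\le(a+1)t,\qquad\|(2at,(a-1)x)\|\le(a+1)x$$

say that $|x|\le\sqrt a\,t$ and $\sqrt a\,|t|\le x$. By (P), $\sqrt a\in\Omega$. So Proposition 3 applies with $\mathbb K=\Omega$, and by (P) the field $\Omega$ has no proper Salem extension. By Remark 1, $\Omega$ has the defining property of $\mathbb H$. Hence $\mathbb H\subset\Omega$.

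Finally, let $\theta\in\mathbb H$, and add the equation $t=1$ to a system representing its line. The resulting rational system is feasible and has breadth at most two. A rational linear function is identically equal to $\theta$ on its feasible set $X$. By Proposition 1, $\theta\in\mathbb Q_X$. □

**Corollary 1.** *Suppose that the data are rational and some variable equals $\sqrt[3]2$ on all of $X$. Then every run of the procedure of [1] has an iteration that detects at least three curved immobile constraints.*

**Proof.** By Proposition 1 and Theorem 5, it suffices to show that $\sqrt[3]2\notin\mathbb H$. By Zorn's lemma, choose a maximal subfield $\mathbb M\subset\mathbb R$ not containing $\sqrt[3]2$. The polynomial $t^3-2$ is irreducible over $\mathbb M$ and has non-real roots, so it has no root in any real normal extension of $\mathbb M$. By maximality, every polynomial over $\mathbb M$ with only real roots splits in $\mathbb M$. Thus $\mathbb H\subset\mathbb M$. □

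In contrast, by Remark 1 and Theorem 2, two constraints suffice to force any totally real algebraic number, such as $\cos20^\circ$.

## 8. Conclusions

For rational data, one curved immobile constraint forces no irrationality, two force exactly the Salem extensions of $\mathbb Q$, and three can force any real number field. The same classification holds for the certificates of [1] at a rational optimal solution, counted by the curved constraints at their vertex. Rational arithmetic therefore suffices to write and check such a certificate when there is at most one of these constraints. With two of them, the required degree is already unbounded as the dimensions grow.

We have not estimated the bit size of certificates. The least number of variables needed to force a given field is determined here for two cones, and we leave it open for three.

## References

[1] Kostyukova, O., & Tchemisova, T. (2024). Exploring constraint qualification-free optimality conditions for linear second-order cone programming. *An International Journal of Optimization and Control: Theories & Applications*, 14(3), 168-182.

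[2] Alizadeh, F., & Goldfarb, D. (2003). Second-order cone programming. *Mathematical Programming*, 95, 3-51.

[3] Borwein, J. M., & Wolkowicz, H. (1981). Regularizing the abstract convex program. *Journal of Mathematical Analysis and Applications*, 83, 495-530.

[4] Liu, M., & Pataki, G. (2018). Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. *Mathematical Programming*, 167, 435-480.

[5] Lourenço, B. F., Muramatsu, M., & Tsuchiya, T. (2018). Facial reduction and partial polyhedrality. *SIAM Journal on Optimization*, 28(3), 2304-2326.

[6] Hu, H. (2026). An exact dual for second-order cone programming using only Lorentz-cone constraints. arXiv:2609.06757.

[7] Vavasis, S. A. (1990). Quadratic programming is in NP. *Information Processing Letters*, 36(2), 73-77.

[8] Bienstock, D., Del Pia, A., & Hildebrand, R. (2023). Complexity, exactness, and rationality in polynomial optimization. *Mathematical Programming*, 197, 661-692. arXiv:2011.08347.

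[9] Scheiderer, C. (2016). Sums of squares of polynomials with rational coefficients. *Journal of the European Mathematical Society*, 18(7), 1495-1513.

[10] Naldi, S., & Sinn, R. (2021). Conic programming: infeasibility certificates and projective geometry. *Journal of Pure and Applied Algebra*, 225(7), 106605.

[11] Nie, J., & Ranestad, K. (2009). Algebraic degree of polynomial optimization. *SIAM Journal on Optimization*, 20(1), 485-502.

[12] Waterhouse, W. C. (1976). Pairs of quadratic forms. *Inventiones Mathematicae*, 37, 157-164.

[13] Gross, B. H., & McMullen, C. T. (2002). Automorphisms of even unimodular lattices and unramified Salem numbers. *Journal of Algebra*, 257, 265-290.

[14] Emery, V., Ratcliffe, J. G., & Tschantz, S. T. (2019). Salem numbers and arithmetic hyperbolic groups. *Transactions of the American Mathematical Society*, 372, 329-355.

[15] Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer, Berlin.

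[16] Smyth, C. (2015). Seventy years of Salem numbers. *Bulletin of the London Mathematical Society*, 47(3), 379-395.
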